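# A Two-Sided Norm Test Is Minimax Optimal in Steps and Samples for Every Gradient Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive batch size schemes based on the norm test keep the batch size proportional to the ratio of the gradient variance to the squared gradient norm. We show that this ratio is the minimax price of a step at every stage of training. We describe an $L$-smooth nonconvex problem by its *gradient profile* $\varphi$, a lower bound on the gradient norm at each loss level. The profile need not be monotone, so it can encode any succession of plateaus and steep drops. With $n$ training samples and gradient variance $\sigma^2$, the minimax cost of reducing the loss gap from $\Delta$ to $\varepsilon$ is, up to absolute constants,

$$\int_\varepsilon^\Delta\frac{L\,ds}{\varphi(s)^2}\ \text{ steps}\qquad\text{and}\qquad\int_\varepsilon^\Delta\min\Big\{n,\,1+\frac{\sigma^2}{\varphi(s)^2}\Big\}\frac{L\,ds}{\varphi(s)^2}\ \text{ per-sample gradients.}$$

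The lower bounds hold for all randomized first-order algorithms and all sampling protocols. A norm test that can also shrink the batch attains both bounds, for every profile and target, without knowing the shape of the profile. In contrast, schemes whose batch sizes never decrease can be forced to lose a polynomial factor, whatever optimizer and test they use.

## 1 Introduction

Training a model consumes two resources. Serial steps determine the wall-clock time on parallel hardware, and per-sample gradients determine the total computation. The batch size converts one into the other, and its best value changes during training.

The norm test of Byrd et al. (2012) chooses a batch size of order $\sigma^2/\|\nabla F(x_k)\|^2$. Lau, Liu and Kolar (2024) combined it with adaptive gradient methods. They proved that the resulting AdAdaGrad-Norm method drives the squared gradient norm to $O(1/K)$ in $K$ iterations, and their experiments suggest a good balance between the two resources. Their theorem does not count samples, however, and it also holds for full-batch training. It therefore leaves open whether the test selects the *right* batch sizes.

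The usual worst-case theory cannot settle this. On its hard instances the gradient keeps the same size throughout the run, and a tuned constant batch is already optimal. Adaptive schemes are meant for runs in which the gradient norm changes by orders of magnitude, in both directions. To assess them, we determine the minimax cost separately for each way in which the gradient norm can vary with the loss.

### 1.1 Contributions

First, we prove lower bounds on steps and samples for every gradient profile (Theorem 4). They apply to any optimizer, including those with momentum or preconditioning, and to any rule for selecting or reusing training samples.

Second, we match both bounds with a single scheme and no logarithmic loss (Theorem 5). A clipped version of AdAdaGrad-Norm with an exact test also matches them (Theorem 6). As a consequence, the empirical trade-off between steps and samples of McCandlish et al. (2018) holds as a minimax theorem (Corollary 7).

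Third, we show that batch sizes must be allowed to decrease (Theorem 8). This applies to batch size warmup and to the update $b_{k+1}=\max\{b_k,\cdot\}$ implemented by Lau et al.

**Scope.** As in Lau et al., only the average loss is assumed to have a Lipschitz gradient. Further structure can lower the cost, for example convexity or uniform smoothness of the sample losses (Fang et al., 2018). Our scheme uses $L$, the variance bound $\sigma^2$ and an initial gradient scale. The lower bounds are high-dimensional, and we have not optimized any constants.

## 2 Related Work

### 2.1 Large-Batch Training

McCandlish et al. (2018) used a local quadratic model of SGD to propose that the minimal number of samples is the integral of the gradient noise scale along training. They also proposed that batch size $b$ requires $S_{\min}+E_{\min}/b$ steps, where $S_{\min}$ and $E_{\min}$ are the minimal numbers of steps and samples. Shallue et al. (2019) and Zhang et al. (2019) studied such curves empirically and on noisy quadratics. These works describe particular optimizers.

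### 2.2 Adaptive Sampling Methods

Byrd et al. (2012) and Bollapragada et al. (2018) introduced the norm and inner product tests. Lau et al. (2024) and Ostroukhov et al. (2024) combined them with AdaGrad step sizes. Recent work treats non-Euclidean noise scales (Naganuma et al., 2026), accelerated convex optimization (Ji and Lan, 2026) and unbounded variance (Fazla et al., 2026).

We borrow the doubling and halving of a scale, and the potential used to analyze it, from stochastic trust-region methods (Blanchet et al., 2019). Jin et al. (2025) bound the sample complexity of such methods.

### 2.3 Complexity of Stochastic Gradient Methods

The closest results concern particular profiles. The lower bounds of Carmon et al. (2020) and Arjevani et al. (2023) for stationary points correspond to a constant profile. Zhou et al. (2025) study the number of parallel rounds for that task.

Under the Polyak–Łojasiewicz (PL) condition, Karimi et al. (2016) analyze SGD. Yue et al. (2023) prove the tight lower bound for exact gradients, and Bai et al. (2024) treat mean-square smooth finite sums. Fatkhullin et al. (2022) give upper bounds under global Kurdyka–Łojasiewicz conditions, and Masiha et al. (2024) give lower bounds for power-law gradient dominance.

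Individual power laws are an active topic, and we claim no priority for those special cases. To our knowledge, matching bounds for arbitrary profiles, in particular non-monotone ones, are new.

## 3 Problem Formulation

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The vectors $w_{\le j}$ and $w_{<j}$ are obtained from $w$ by setting the remaining coordinates to zero. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.2 Problem Setting

We minimize $F=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from $x_1$. The number $n$ is arbitrary.

**Assumption 1.** Each $f_i$ is continuously differentiable, $\nabla F$ is $L$-Lipschitz, and $F(x_1)-F^\star\le\Delta$, where $F^\star=\inf F$. For some $\sigma>0$ and all $x$,
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla F(x)\|^2\le\sigma^2 .$$

**Definition 2.** A *gradient profile* is a function $\varphi\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and whose square is $(L/3200)$-Lipschitz. The class $\mathcal P(\varphi)$ consists of all problems, in any dimension, that satisfy Assumption 1 and
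$$\|\nabla F(x)\|\ge\varphi\big(F(x)-F^\star\big)\quad\text{for all }x.\tag{1}$$

The smallest gradient norm on a level set is classical in the study of Łojasiewicz inequalities (Bolte et al., 2010). The next observation shows that the Lipschitz requirement costs only a constant factor in $L$.

**Proposition 3.** *Let $F$ be nonconstant and bounded below, with an $L_0$-Lipschitz gradient. Suppose that $\|\nabla F\|$ is bounded away from zero on $\{s\le F-F^\star\le s'\}$ whenever $0<s\le s'$. Put $\varphi_F(s)=\inf\{\|\nabla F(x)\|:F(x)-F^\star=s\}$ and $\varphi_F(0)=0$. Then $\varphi_F^2$ is $2L_0$-Lipschitz, so $\varphi_F$ is a gradient profile for $L=6400L_0$.*

*Proof.* The flows $\dot x=\pm\nabla F/\|\nabla F\|^2$ have bounded speed on each such set and change $F$ at unit rate. They therefore carry any point of a positive level to every other positive level. Along them, $\|\nabla F\|^2$ changes at rate at most $2\|\nabla F\|\,L_0\|\dot x\|=2L_0$. Taking infima proves the claim on $(0,\infty)$. At $0$, use $\|\nabla F\|^2\le2L_0(F-F^\star)$. ∎

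**Algorithms.** In step $k$, an algorithm chooses $b_k\ge1$ queries $(x,i)$, based on earlier answers and private randomness. It receives $f_i(x)$ and $\nabla f_i(x)$ for each query. The points within one step may differ.

Let $K(\varepsilon)$ and $N(\varepsilon)$ count the steps and queries preceding the first step that queries a point with $F-F^\star\le\varepsilon$. An output point counts as a query. Both counts are infinite if there is no such step.

**Complexity measures.** Define the noise scale and its two integrals by
$$B(s)=\min\Big\{n,1+\frac{\sigma^2}{\varphi(s)^2}\Big\},\qquad\mathcal S(\varepsilon)=\int_\varepsilon^\Delta\frac{L\,ds}{\varphi(s)^2},\qquad\mathcal E(\varepsilon)=\int_\varepsilon^\Delta B(s)\frac{L\,ds}{\varphi(s)^2}.$$

## 4 Adaptive Sampling Methods

### 4.1 Norm Test

Let $g_k$ be the average gradient at $x_k$ over a fresh, uniformly random subset of $[n]$ of size $b_k$. Put $e_k=g_k-\nabla F(x_k)$. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on the history before this batch is drawn. Then $\mathbb E_k\|e_k\|^2\le\sigma^2/b_k$, and $e_k=0$ if $b_k=n$.

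The exact variance norm test requires $\mathbb E_k\|e_k\|^2\le\eta^2\|\nabla F(x_k)\|^2$. We fix $\eta=1/2000$. Given estimates $r_k\ge0$ of the gradient norm, each determined before batch $k$ is drawn, we set
$$\mathsf T_k=\min\Big\{n,\frac{\sigma^2}{\eta^2r_k^2}\Big\},\qquad b_k=\min\Big\{n,\Big\lceil\sum_{l=1}^k\frac{\mathsf T_l}{(k-l+1)^{3/2}}\Big\rceil\Big\},\tag{2}$$
with $\mathsf T_k=n$ if $r_k=0$. Thus $b_k$ is a moving average of norm test statistics, with summable weights. If $r_k=\|\nabla F(x_k)\|$, the batch passes the exact test.

### 4.2 Two-Sided Norm Test

When $\mathsf T_k<n$, the approximate test $\sigma^2/\mathsf T_k\le\eta^2\|g_k\|^2$ is equivalent to $\|g_k\|\ge r_k$. We use its outcome to move $r_k$ in either direction.

> **Algorithm 1 (two-sided norm test).** Input: $x_1$, $L$, $\sigma$, $n$ and $r_1>0$. For $k=1,2,\dots$:
>
> 1. Compute $b_k$ from (2) and draw $g_k$.
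> 2. If $\|g_k\|\ge r_k$ (*pass*), set $x_{k+1}=x_k-\dfrac{r_k}{L}\dfrac{g_k}{\|g_k\|}$ and $r_{k+1}=2r_k$.
> 3. Otherwise (*fail*), set $x_{k+1}=x_k$ and $r_{k+1}=r_k/2$.

### 4.3 Adaptive Sampling for AdaGrad-Norm

For the exact-test scheme, use (2) with $r_k=\|\nabla F(x_k)\|$. Let $\tilde g_k$ be $g_k$ clipped to norm at most $r_k$, and update
$$v_k=v_{k-1}+\|\tilde g_k\|^2,\qquad x_{k+1}=x_k-\alpha\tilde g_k/\sqrt{v_k}.\tag{3}$$
Apart from the clipping, this is an instance of AdAdaGrad-Norm.

## 5 Complexity Analysis

### 5.1 Complexity Results

**Theorem 4 (lower bound).** *Fix $L,\sigma,n,\Delta$, a gradient profile $\varphi$, a level $\varepsilon_0\in(0,\Delta)$ and a budget $\bar N$. There is a random problem, always belonging to $\mathcal P(\varphi)$, with the following property. For every algorithm making at most $\bar N$ queries and every $\varepsilon\in[\varepsilon_0,\Delta)$ with $\mathcal S(\varepsilon)\ge10^4$,*
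$$\mathbb P\big(K(\varepsilon)\ge c\,\mathcal S(\varepsilon)\ \text{ and }\ N(\varepsilon)\ge c\,\mathcal E(\varepsilon)\big)\ge0.95 .$$
*With the other data fixed, the dimension grows only logarithmically in $\bar N$.*

The algorithm in Theorem 4 may know the whole profile. Algorithm 1 needs only a lower estimate of $\varphi(\Delta)$.

**Theorem 5 (two-sided norm test).** *Run Algorithm 1 on a problem in $\mathcal P(\varphi)$ with $r_1\le\varphi(\Delta)$, and put $\lambda=\lceil\log_2(\varphi(\Delta)/r_1)\rceil$. Let $\varepsilon\in(0,\Delta)$ satisfy $\mathcal S(\varepsilon)\ge1$. With probability at least $0.9$, there is a $\tau$ such that $F(x_k)-F^\star\le\varepsilon$ for all $k\ge\tau$, and*
$$\tau\le C\big(\mathcal S(\varepsilon)+\lambda\big),\qquad\sum_{k<\tau}b_k\le C\big(\mathcal E(\varepsilon)+\lambda b_1\big).$$

For $r_1=\varphi(\Delta)$ we have $\lambda=0$, and the two theorems match. The proof uses (1) only where $\varepsilon/2\le F-F^\star\le2\Delta$, so spurious minima with a smaller gap are harmless.

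**Theorem 6 (clipped AdAdaGrad-Norm).** *Run (3) on a problem in $\mathcal P(\varphi)$ with $\sqrt{v_0}\ge\alpha L$, and put $L'=\sqrt{v_0}/\alpha+4\Delta/\alpha^2$. The conclusion of Theorem 5 holds with the bounds*
$$\tau\le C\frac{L'}{L}\mathcal S(\varepsilon),\qquad\sum_{k<\tau}b_k\le C\frac{L'}{L}\mathcal E(\varepsilon).$$
*In particular, $\alpha=\sqrt{\Delta/L}$ and $v_0=L\Delta$ give $L'=5L$.*

**Corollary 7 (critical batch size).** *Let $\mathcal S(\varepsilon)\ge10^4$, and allow at most $b$ queries per step. The minimax number of steps needed to reach gap $\varepsilon$ on $\mathcal P(\varphi)$ with probability $0.9$ is*
$$\Theta\big(\mathcal S(\varepsilon)+\mathcal E(\varepsilon)/b\big).$$

*Proof.* The lower bound follows from Theorem 4 and $K\ge N/b$. For the upper bound, spread batch $k$ of Algorithm 1 over $\lceil b_k/b\rceil$ steps. ∎

The critical batch size is thus $\mathcal E/\mathcal S$, the average of the noise scale over steps.

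**Theorem 8 (batch sizes must be able to decrease).** *For every integer $M\ge3$, there are a class $\mathcal P(\varphi)$ and targets $\varepsilon_1>\varepsilon_2$ with the following properties.*

1. *On every problem in the class, Algorithm 1 with $r_1=\varphi(\Delta)$ has $K(\varepsilon_1)N(\varepsilon_2)\le CM$ with probability at least $0.8$.*
2. *On the random problem of Theorem 4 with $\varepsilon_0=\varepsilon_2$, every algorithm within the budget that has $b_1\le b_2\le\cdots$ has $K(\varepsilon_1)N(\varepsilon_2)\ge cM^2$ with probability at least $0.9$.*

A monotone scheme therefore loses a factor of order $\sqrt M$, either in steps to the first target or in samples to the second.

### 5.2 Outlines of Proofs

**Theorem 4.** We use a chain whose directions must be discovered in order, with link lengths that follow the profile. Random rotations, soft projection and the concealment of a link by noise come from Carmon et al. (2020) and Arjevani et al. (2023).

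The new difficulty is that (1) must hold at *every* point. In the usual chains, a point can complete several disjoint groups of links. If all the groups begin and end on plateaus, the gradient is tiny, while the loss may lie at a level where the profile is large. We exclude such points by passing the input through a weighted isotonic regression, which forces links to be completed in order. One feasible direction then controls both the gradient norm and the loss level.

**Theorems 5 and 6.** Noise can push the iterate back above an expensive plateau, and a union bound over steps would cost a logarithm. We show instead that each step has a constant probability of making progress that is never undone. This is where the moving average in (2) is used. Such steps occupy disjoint intervals of loss levels, so their total cost is bounded by an integral.

## 6 Examples

Table 1 evaluates the two integrals, up to constants, when $n$ is large enough that the cap in $B$ is inactive. We assume $\varepsilon\le\Delta/2$ and the hypotheses of Theorem 4.

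| $\varphi(s)^2$ on $[\varepsilon,\Delta]$ | Steps $\mathcal S$ | Further samples $\mathcal E-\mathcal S$ |
|---|---|---|
| $\gamma^2$ | $L\Delta/\gamma^2$ | $L\Delta\sigma^2/\gamma^4$ |
| $2\mu s$ (PL) | $(L/\mu)\log(\Delta/\varepsilon)$ | $L\sigma^2/(\mu^2\varepsilon)$ |
| $\mu s^p$, for fixed $p>1$ | $(L/\mu)\,\varepsilon^{1-p}$ | $(L\sigma^2/\mu^2)\,\varepsilon^{1-2p}$ |
| $G^2$, with disjoint V-shaped dips of maximal slope to values $\gamma_j^2\le G^2/4$ | $L\Delta/G^2+\sum_j\log(G/\gamma_j)$ | $L\Delta\sigma^2/G^4+\sum_j\sigma^2/\gamma_j^2$ |

*Table 1: Minimax costs for four profiles.*

The first row recovers the bounded-variance lower bound of Arjevani et al. (2023). The second shows that the noise term under PL exceeds the strongly convex term $\sigma^2/(\mu\varepsilon)$ by the full condition number. The last shows that a short plateau costs few steps but many samples, and that each plateau must be paid for separately.

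## 7 Concluding Remarks

For every gradient profile, the noise scale measured by the norm test determines the minimax sample cost of each step. A two-sided test pays this cost while using the minimax number of steps. It remains open to obtain constant-factor optimality with an estimated, level-dependent variance. It also remains open to find the corresponding law for uniformly smooth sample losses and for coordinate-wise geometries.

## Appendix A. Proofs of Main Text

### A.1 Preparatory Definitions and Lemmas

#### A.1.1 An ordered chain

Rescaling $x$ multiplies $L$, $\varphi^2$ and $\sigma^2$ by the same factor and leaves $\mathcal S$ and $\mathcal E$ unchanged. For the lower bound we may therefore take $L=4$ and $x_1=0$. Then $\varphi^2$ is $(1/800)$-Lipschitz, and $400\varphi(s)^2\le s/2$.

Define $s_0=\Delta$ and $s_{j+1}=s_j-a_j$, where
$$a_j=\begin{cases}400\varphi(s_j)^2,&s_j>\varepsilon_0,\\ \min\{2a_{j-1},s_j\},&s_j\le\varepsilon_0.\end{cases}$$
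Since $\varphi$ is bounded away from zero on $[\varepsilon_0,\Delta]$, the recursion ends with $s_{T+1}=0<s_T$ for some $T\ge1$. We have $400\varphi(s_{j+1})^2\le400\varphi(s_j)^2+a_j/2$, so induction gives
$$400\varphi(s_j)^2\le a_j\quad(j\le T),\qquad a_{j+1}\le2a_j\quad(j<T).\tag{4}$$

Sums over $j$ below run over $[T]$. Put $\ell_j=\sqrt{a_j}$, $a_*=\min_{j\in[T]}a_j$ and $\delta=a_*/(32T\sqrt\Delta)$. Note that $\delta\le\ell_j/32$. Let
$$Z=\{z\in\mathbb R^{T+1}:1=z_0\ge z_1\ge\dots\ge z_T\ge0\},\qquad(Pz)_j=\ell_j(z_{j-1}+z_j),$$
so that $\|Pz\|\le2\sqrt\Delta$ on $Z$. Define
$$p(z)=\delta\sum_j\ell_j(2-z_{j-1}-z_j),\qquad q(z)=\sum_ja_j(1-z_{j-1}z_j)-p(z),$$
$$W(z)=\sum_ja_jz_{j-1}^2(1-z_j).$$

**Lemma 9.** *Let $z\in Z$. Let $m$ be the first index with $z_m<1/2$, or $T+1$ if there is none. Then*
$$400\varphi(s_m)^2\le8W,\qquad0\le p\le\min\{W/2,\ a_*/16\},\qquad q\ge0,\qquad|q-s_m|\le9W.$$

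*Proof.* If $m\le T$, the $m$th term of $W$ is at least $a_m/8$. Together with (4) and $\varphi(s_{T+1})=0$, this gives the first claim.

Next, $\sum_j(1-z_j)\le8TW/a_*$. For $m\le T$ this follows from $W\ge a_*/8$. For $m=T+1$ it follows from $z_{j-1}^2\ge1/4$. Since $p\le2\delta\sqrt\Delta\sum_j(1-z_j)$, both bounds on $p$ follow. Also $1-z_{j-1}z_j\ge1-z_j$, so $q\ge W-p\ge0$.

Finally, $s_m=\sum_{j\ge m}a_j$, so
$$q+p-s_m=\sum_{j<m}a_j(1-z_{j-1}z_j)-\sum_{j\ge m}a_jz_{j-1}z_j.$$
For $j<m$ we have $1-z_{j-1}z_j\le2(1-z_j)\le8z_{j-1}^2(1-z_j)$. For $j\ge m$ we have $z_{j-1}z_j\le z_{j-1}^2\le2z_{j-1}^2(1-z_j)$. Hence $|q+p-s_m|\le8W$. ∎

For $w\in\mathbb R^T$, define
$$H(w)=\max_{z\in Z}\Big\{\langle w,Pz\rangle-\tfrac12\|Pz\|^2-q(z)\Big\}.$$

**Lemma 10.** *The maximizer $z(w)$ is unique, and $\nabla H(w)=Pz(w)$ is $2$-Lipschitz. If $j\in[T]$ and $w_l\le\delta$ for all $l\ge j$, then*
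$$z_l(w)=0\ \ (l\ge j),\qquad H(w)=H(w_{\le j}),\qquad0\le\partial_jH(w)\le\ell_j .$$

*Proof.* The products $z_{j-1}z_j$ cancel. Up to a constant, the objective is
$$\sum_j\ell_j(w_j-\delta)(z_{j-1}+z_j)-\tfrac12Q(z),\qquad Q(z)=\sum_ja_j(z_{j-1}^2+z_j^2).$$
It is strictly concave, so the maximizer is unique, and Danskin's theorem gives the gradient. Adding the optimality conditions at $w$ and $w'$ gives
$$\tfrac12\|P(z-z')\|^2\le Q(z-z')\le\langle w-w',P(z-z')\rangle,$$
which proves the Lipschitz bound.

Under the last hypothesis, each $z_l$ with $l\ge j$ has a nonpositive linear coefficient. Setting these entries to zero preserves feasibility and does not decrease the objective, so they vanish at the maximizer. The restricted objective does not involve $w_l$ for $l>j$, and $\partial_jH=\ell_jz_{j-1}$. ∎

Let $\pi(x)=x$ for $\|x\|\le R$, and let $\pi(x)=(2R-R^2/\|x\|)\,x/\|x\|$ otherwise. Then $\|\pi(x)\|\le\min\{\|x\|,2R\}$. The Jacobian $D\pi$ is symmetric, has norm at most $1$, and is $(C/R)$-Lipschitz. Fix $R\ge4\sqrt\Delta$ so large that this Lipschitz constant is at most $1/(2\sqrt\Delta)$.

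For $U\in\mathbb R^{d\times T}$ with orthonormal columns $u_1,\dots,u_T$, define
$$w(x)=U^\top\pi(x),\qquad F(x)=\tfrac12\|x\|^2-H(w(x)).$$

**Lemma 11.** *The function $F$ has a $4$-Lipschitz gradient, $F^\star=0$, $F(0)\le\Delta$, and (1) holds. If $j\in[T]$ and $w_l(x)\le\delta$ for all $l\ge j$, then $F(x)>s_{j+1}$.*

*Proof.* We have $\nabla F(x)=x-D\pi(x)U\nabla H(w(x))$. Its Lipschitz constant is at most $1+2+1$. Completing the square gives
$$F(x)=\tfrac12\big(\|x\|^2-\|\pi(x)\|^2\big)+\min_{z\in Z}\Big\{\tfrac12\|\pi(x)-UPz\|^2+q(z)\Big\},\tag{5}$$
with minimizer $z=z(w(x))$. Hence $F\ge q(z)\ge0$. Moreover, $F$ vanishes at $UP\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Inserting $(1,0,\dots,0)$ in (5) gives $F(0)\le a_1/2+s_1\le\Delta$. Under the last hypothesis, Lemmas 9 and 10 give $F\ge q(z)\ge s_j-a_*/16>s_{j+1}$.

It remains to prove (1). Suppose first that $\|x\|>R$. Then $\|\nabla F(x)\|\ge\|x\|-2\sqrt\Delta\ge\|x\|/2$. Inserting $\mathbf 1$ in the definition of $H$ gives
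$$F(x)\le\tfrac12\|x\|^2+2\sqrt\Delta\|x\|+2\Delta\le2\|x\|^2.$$
Thus $\varphi(F)^2\le F/800\le\|\nabla F\|^2$.

Now suppose that $\|x\|\le R$. Then $g:=\nabla F(x)=x-UPz$ and $F(x)=\frac12\|g\|^2+q(z)$. Define a direction $h$ by
$$h_0=0,\qquad h_j=z_{j-1}(1-z_j).$$
The numbers $z_j+h_j=1-(1-z_{j-1})(1-z_j)$ lie in $[0,1]$ and are nonincreasing in $j$, so $z+h\in Z$. First-order optimality in (5) gives
$$-\langle g,UPh\rangle-\sum_ja_j(z_{j-1}h_j+h_{j-1}z_j)+\delta\sum_j(Ph)_j\ge0 .$$
The middle sum is at least $W$. Since $h_j\le1-z_j$, the last term is at most $p\le W/2$. By (4) and $h_j\le z_{j-1}$,
$$\|Ph\|^2\le6\sum_ja_jh_j^2\le6W.$$
Therefore $W/2\le\|g\|\sqrt{6W}$, that is, $W\le24\|g\|^2$. Lemma 9 now gives $|F(x)-s_m|\le217\|g\|^2$ and
$$\varphi(F(x))^2\le\varphi(s_m)^2+\frac{|F(x)-s_m|}{800}\le\Big(\frac{192}{400}+\frac{217}{800}\Big)\|g\|^2\le\|g\|^2.\qquad∎$$

#### A.1.2 Sample losses

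For $j\in[T]$, define the continuously differentiable functions
$$d_j(w)^2=\sum_{l\ge j}\big(|w_l|-\tfrac\delta2\big)_+^2,\qquad\chi_j=\big(1-4d_j^2/\delta^2\big)_+^2,$$
$$D_j(w)=\chi_j(w)\big(H(w)-H(w_{<j})\big).$$
Direct differentiation gives $\|\nabla\chi_j\|\le4/\delta$.

Choose sets $I_j\subset[n]$ of size $\lceil n/(1+\sigma^2/(36a_j))\rceil$. Put $\beta_j=n/|I_j|$ and $\zeta_{j,i}=\beta_j\mathbb 1\{i\in I_j\}$. Then
$$\tfrac12\min\Big\{n,1+\frac{\sigma^2}{36a_j}\Big\}\le\beta_j\le1+\frac{\sigma^2}{36a_j}.\tag{6}$$
The sample losses are
$$f_i(x)=F(x)+\sum_j(1-\zeta_{j,i})D_j(w(x)).$$

**Lemma 12.** *These losses define a problem in $\mathcal P(\varphi)$. On the open set $\Omega_j=\{x:|w_l(x)|<\delta/2\text{ for all }l\ge j\}$, writing $w=w(x)$,*
$$f_i(x)=\tfrac12\|x\|^2-H(w_{<j})-\zeta_{j,i}\big(H(w_{\le j})-H(w_{<j})\big)+\sum_{l<j}(1-\zeta_{l,i})D_l(w_{<j}).\tag{7}$$

*Proof.* The $\zeta_{j,i}$ average to one over $i$, so the $f_i$ average to $F$.

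To bound the variance, fix $w$ and let $J$ be the first index with $d_J(w)<\delta/2$. For $l<J$, or for all $l$ if there is no such index, both $\chi_l$ and $\nabla\chi_l$ vanish at $w$. Near $w$, all coordinates from $J$ on are smaller than $\delta$ in absolute value. By Lemma 10, in this neighborhood $D_l=0$ for $l>J$, and
$$D_J=\chi_J\big(H(w_{\le J})-H(w_{<J})\big).$$
The difference in parentheses has absolute value at most $\ell_J\delta$. Its gradient has norm at most $2\delta+\ell_J\le2\ell_J$. Hence $\|\nabla D_J\|\le6\ell_J$, and the variance is at most $36a_J(\beta_J-1)\le\sigma^2$. Lemma 11 gives the other requirements.

On $\Omega_j$ we have $\chi_j=1$, $H(w)=H(w_{\le j})$ and $D_l=0$ for $l>j$. For $l<j$ we have $\chi_l(w)=\chi_l(w_{<j})$. If this value is nonzero, Lemma 10 gives $H(w)=H(w_{\le l})=H(w_{<j})$. Thus $D_l(w)=D_l(w_{<j})$, and (7) follows. ∎

#### A.1.3 Cut times

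We return to a general problem and a general $L$. Call $k$ a *cut time* if
$$\sum_{i=k}^jr_i\|e_i\|\le\frac1{32}\sum_{i=k}^jr_i^2\qquad\text{for all }j\ge k.$$

**Lemma 13.** *Under the rule (2), $\mathbb P_k(k\text{ is a cut time})\ge0.976$ for every $k$.*

*Proof.* Put $\rho^2=\sigma^2/(\eta^2n)$, $t_l=\max\{r_l^2,\rho^2\}$ and $A_i=\sum_{l=k}^ir_l^2$. Steps with $b_i=n$ have $e_i=0$. Consider a step $i\ge k$ with $b_i<n$. Then $r_i>\rho$, so $\theta:=A_i/t_k\ge1$. Moreover,
$$\mathbb E_i\|e_i\|^2\le\frac{\eta^2}{Y_i}\le\eta^2r_i^2,\qquad Y_i:=\sum_{l=k}^i\frac{(i-l+1)^{-3/2}}{t_l}.$$

We claim that $Y_i\ge\theta^{-3/4}/(3t_k)$. If $i-k+1\le\sqrt\theta$, the term $l=k$ suffices. Otherwise, consider the last $m=\lceil\sqrt\theta\rceil$ indices. Their values $t_l$ sum to at most $A_i+m\rho^2\le3A_i$. By the Cauchy–Schwarz inequality,
$$Y_i\ge m^{-3/2}\frac{m^2}{3A_i}\ge\frac{\theta^{1/4}}{3A_i},$$
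which proves the claim. Hence $\mathbb E_i\|e_i\|^2\le3\eta^2t_k^{1/4}A_i^{3/4}$.

We now argue as in the Hájek–Rényi inequality. Let $X_i=r_i(\|e_i\|-\mathbb E_i\|e_i\|)$ and $M_j=\sum_{i=k}^jX_i/A_i$, omitting full-batch steps. This is a martingale. Its conditional variances sum to at most
$$3\eta^2t_k^{1/4}\sum_{i:\,A_i\ge t_k}\frac{r_i^2}{A_i^{5/4}}\le3\eta^2t_k^{1/4}\Big(t_k^{-1/4}+\int_{t_k}^\infty u^{-5/4}\,du\Big)=15\eta^2 .$$
By Doob's maximal inequality, $\sup_j|M_j|\le1/80$ except with conditional probability $15\eta^2\cdot80^2=0.024$. On this event, summation by parts gives $\sum_{i=k}^jX_i\le A_j/40$. Therefore
$$\sum_{i=k}^jr_i\|e_i\|\le(\eta+1/40)A_j\le A_j/32 .\qquad∎$$

Let $\omega$ be either of the weights $\omega(r)=1$ and $\omega(r)=\min\{n,1+\sigma^2/r^2\}$. Both are nonincreasing and satisfy $\omega(r)\le u^2\omega(ur)$ for $u\ge1$. Put
$$\mathcal I=\int_\varepsilon^\Delta L\,\varphi^{-2}\,\omega(\varphi)\,ds,$$
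which equals $\mathcal S(\varepsilon)$ or $\mathcal E(\varepsilon)$, respectively. Since $\sum_{m\ge1}m^{-3/2}<3$, the second weight satisfies, for every $\tau$,
$$\sum_{k<\tau}b_k\le\sum_{k<\tau}(1+3\mathsf T_k)\le4\eta^{-2}\sum_{k<\tau}\omega(r_k).\tag{8}$$
Finally, put $\Delta'=\Delta+\varphi(\Delta)^2/(8L)$.

**Lemma 14.** *Let $\mathcal S(\varepsilon)\ge1$ and $L'\ge L$. Let $J_k\subset[0,\Delta']$ be disjoint intervals that meet $(\varepsilon,\Delta']$. Suppose that numbers $r_k>0$ satisfy $|J_k|\ge r_k^2/(16L')$ and $\varphi\le4r_k$ on $J_k$. Then $\sum_k\omega(r_k)\le C(L'/L)\,\mathcal I$.*

*Proof.* If $J_k\subset[\varepsilon,\Delta']$, then
$$\omega(r_k)\le16^3\,\frac{L'}{L}\int_{J_k}L\varphi^{-2}\omega(\varphi)\,ds.$$
At most one interval is not contained in $[\varepsilon,\Delta']$. It contains $\varepsilon$, so its weight is at most $16\,\omega(\varphi(\varepsilon))$.

Within distance $\varphi(u)^2/(2L)$ of a level $u$, the value of $\varphi^2$ changes by at most a factor of two. The integral over $[\Delta,\Delta']$ is therefore at most $C\omega(\varphi(\Delta))$. For the same reason, $\mathcal S(\varepsilon)\ge1$ forces $\Delta-\varepsilon\ge\varphi(u)^2/(2L)$ for $u\in\{\varepsilon,\Delta\}$. Hence $\omega(\varphi(u))\le C\mathcal I$ at both endpoints. ∎

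### A.2 Proofs of the Complexity Results

#### A.2.1 Proof of Theorem 4

Use the problem of Lemma 12. Draw $U$ and the sets $I_j$ independently and uniformly, in dimension
$$d=T+\lceil32R^2\delta^{-2}\log(200\bar NT^2)\rceil .$$

Consider a surrogate run, which starts in stage $1$. During stage $j$, all queries are answered with the value and gradient of the right-hand side of (7). The stage ends after the first step that queries an index in $I_j$. The surrogate run ends after stage $T$.

**The two runs agree.** Answers before stage $j$ do not involve $u_j,\dots,u_T$. Neither do answers in stage $j$ before its last step, because there $\zeta_{j,i}=0$. The queries of stage $j$ are therefore determined by the algorithm's random seed, the sets $I_l$, and $u_1,\dots,u_{j-1}$.

Given these, each $u_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. For $u$ uniform on the unit sphere of $\mathbb R^m$ and $\|y\|\le1$, the standard spherical cap bound is $\mathbb P(|\langle u,y\rangle|\ge t)\le2e^{-mt^2/2}$. Apply it with $t=\delta/(4R)$, and take a union bound over $j$, $l$ and the position of the query within the stage.

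With probability at least $0.99$, every query of every stage $j$ then lies in $\Omega_j$. On this event, Lemma 12 and induction on the steps show that the true and surrogate runs coincide. By Lemma 11, every query of stage $j$ has $F>s_{j+1}$.

**Steps.** Let $t$ be the largest integer with $s_{t+1}>\varepsilon$. On the event above, stages $1,\dots,t$ must be completed before gap $\varepsilon$ is reached. Hence $K(\varepsilon)\ge t$.

The intervals $[s_{j+1},s_j]$ with $0\le j\le t+1$ cover $[\varepsilon,\Delta]$. For these $j$ we have $a_j=400\varphi(s_j)^2$, and $\varphi^2/\varphi(s_j)^2\in[1/2,3/2]$ on the interval. Each interval thus contributes at most $3200$ to $\mathcal S$. Since $\mathcal S(\varepsilon)\ge10^4$, we obtain $t\ge2$ and $t\ge\mathcal S(\varepsilon)/6400$. Neighboring values $B(s_j)$ differ by at most a factor of two, so (6) also gives
$$\mathcal E(\varepsilon)\le C\sum_{j=0}^{t+1}B(s_j)\le C\sum_{j=1}^t\beta_j .$$

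**Samples.** Let $N_j$ be the number of queries in stage $j$ of the surrogate run, with $N_j=\infty$ if the stage is never completed. Condition on the seed, on $U$ and on $I_1,\dots,I_{j-1}$. Up to the first hit of $I_j$, the indices queried in stage $j$ follow a fixed sequence. Each belongs to $I_j$ with probability $1/\beta_j$. Therefore $\mathbb P(N_j\le0.02\beta_j)\le0.02$.

By Markov's inequality, with probability at least $0.96$, the stages with $N_j\le0.02\beta_j$ carry at most half of $\sum_{j=1}^t\beta_j$. On the intersection with the first event,
$$N(\varepsilon)\ge\sum_{j=1}^tN_j\ge0.01\sum_{j=1}^t\beta_j\ge c\,\mathcal E(\varepsilon).\qquad∎$$

#### A.2.2 Proof of Theorem 5

Normalize $F^\star=0$ and put $\Psi_k=F(x_k)+r_k^2/(8L)$. At a pass, $\langle\nabla F(x_k),g_k/\|g_k\|\rangle\ge r_k-\|e_k\|$, so smoothness gives
$$L\big(F(x_{k+1})-F(x_k)\big)\le-\tfrac12r_k^2+r_k\|e_k\|.$$
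Including the change in $r_k$, we obtain at both passes and fails
$$L(\Psi_{k+1}-\Psi_k)\le-\tfrac3{32}r_k^2+r_k\|e_k\| .$$
Consequently, if $k$ is a cut time, then
$$\Psi_j\le\Psi_k-\frac{r_k^2}{16L}\qquad\text{for all }j>k.\tag{9}$$

Let $\tau$ be the first $k$ with $\Psi_k\notin(\varepsilon,\Delta']$. Call a step $k<\tau$ *high* if $r_k\ge\varphi(\Psi_k)/3$, and *low* otherwise. These events are determined before batch $k$ is drawn. Fix $m$. Let $\Sigma$, $\Sigma_{\rm high}$ and $\Sigma_{\rm fail}$ be the sums of $\omega(r_k)$ over all, high and failed steps $k<\min\{\tau,m\}$, respectively.

**High steps.** By (9), the intervals $(\Psi_k-r_k^2/(16L),\Psi_k]$ of the high cut times are disjoint. On each of them $\varphi\le4r_k$. Lemma 14 bounds the total weight of these steps by $C\mathcal I$. By Lemma 13, $\mathbb E\Sigma_{\rm high}\le C\mathcal I$.

**Failed steps.** At a low step,
$$\|\nabla F(x_k)\|^2\ge\varphi(F(x_k))^2\ge\varphi(\Psi_k)^2-r_k^2\ge4r_k^2.$$
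A failure then requires $\|e_k\|>r_k$, which has conditional probability at most $\eta^2$. Hence
$$\mathbb E\Sigma_{\rm fail}\le\mathbb E\Sigma_{\rm high}+\eta^2\,\mathbb E\Sigma.$$

**Low passes.** The sequence $r_k$ moves between neighboring points of $r_12^{\mathbb Z}$. The number of passes at a value $r$ is therefore at most the number of fails at $2r$, plus one if $r\ge r_1$. The low passes thus have total weight at most $4\Sigma_{\rm fail}+\sum_{r\in\mathcal R}\omega(r)$, where
$$\mathcal R=\Big\{r\in r_12^{\mathbb Z}:\ r_1\le r<\tfrac13\max_{[\varepsilon,\Delta']}\varphi\Big\}.$$

At most $\lambda$ elements of $\mathcal R$ are below $\varphi(\Delta)$. For each other element $r$, continuity gives an open interval in $[\varepsilon,\Delta']$ on which $r<\varphi<2r$, with endpoint values $r$ and $2r$. Its length is at least $r^2/L$, because $\varphi^2$ is Lipschitz. These intervals are disjoint, so Lemma 14 gives
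$$\sum_{r\in\mathcal R}\omega(r)\le C\mathcal I+\lambda\,\omega(r_1).$$

**Conclusion.** Combining the three bounds gives
$$(1-5\eta^2)\,\mathbb E\Sigma\le6\,\mathbb E\Sigma_{\rm high}+C\mathcal I+\lambda\,\omega(r_1).$$
Letting $m\to\infty$, we obtain
$$\mathbb E\sum_{k<\tau}\omega(r_k)\le C\big(\mathcal I+\lambda\,\omega(r_1)\big).$$
In particular, $\tau$ is almost surely finite. Apply Markov's inequality to both weights, using (8) and $\omega(r_1)\le2b_1$ for the second. The two claimed bounds then hold together with probability at least $0.96$.

By Lemma 13, both $1$ and the stopping time $\tau$ are cut times with probability at least $0.952$. If $1$ is a cut time, then $\Psi_k\le\Psi_1\le\Delta'$ for all $k$, so $\Psi_\tau\le\varepsilon$. If $\tau$ is also a cut time, then $F(x_k)\le\Psi_k\le\varepsilon$ for all $k\ge\tau$. ∎

#### A.2.3 Proof of Theorem 6

Normalize $F^\star=0$ and put $\gamma_k=\alpha/\sqrt{v_k}\le1/L$. Clipping is the projection onto a ball containing $\nabla F(x_k)$, so $\|\tilde g_k-\nabla F(x_k)\|\le\min\{\|e_k\|,2r_k\}$. Smoothness gives
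$$F(x_{k+1})-F(x_k)\le-\frac{\gamma_k}2\big(r_k^2-\|\tilde g_k-\nabla F(x_k)\|^2\big)\le-\frac{\gamma_k}2\big(r_k^2-2r_k\|e_k\|\big).$$
Starting from a cut time $k$, all partial sums of $r_i^2/2-2r_i\|e_i\|$ are nonnegative. Since $\gamma_i$ is nonincreasing, summation by parts yields
$$F(x_{j+1})\le F(x_k)-\frac14\sum_{i=k}^j\gamma_ir_i^2\qquad(j\ge k).\tag{10}$$

Let $\tau$ be the first $k$ with $F(x_k)\notin(\varepsilon,\Delta]$ or $\sqrt{v_{k-1}}>\alpha L'$. For $k<\tau$ we have $r_k^2\le2L\Delta\le(\alpha L')^2$, and hence $\gamma_k\ge1/(2L')$.

By (10), the intervals $(F(x_k)-r_k^2/(8L'),F(x_k)]$ of the cut times $k<\tau$ are disjoint. By (1), $\varphi\le4r_k$ on each of them. Lemmas 13 and 14 give
$$\mathbb E\sum_{k<\tau}\omega(r_k)\le C\,\frac{L'}{L}\,\mathcal I .$$

If $1$ is a cut time, then (10) gives, for all $j$, both $F(x_j)\le\Delta$ and
$$\alpha(\sqrt{v_j}-\sqrt{v_0})\le\sum_{i\le j}\gamma_i\|\tilde g_i\|^2\le4\Delta.$$
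Thus $\sqrt{v_j}\le\alpha L'$ for all $j$, and so $F(x_\tau)\le\varepsilon$. If $\tau$ is also a cut time, all later iterates have gap at most $\varepsilon$. The probabilities combine as in the proof of Theorem 5. ∎

#### A.2.4 Proof of Theorem 8

Take $L=3200$, $\sigma=1$, $n=2M$, $\Delta=M+4/M$, $\varepsilon_1=M$, $\varepsilon_2=1$ and
$$\varphi(s)^2=\min\big\{1,\ s,\ 1/M+(M-s)_+\big\}.$$
This profile is a short plateau followed by a long slope. Direct integration gives
$$\mathcal S(\varepsilon_1)=12800,\qquad\mathcal E(\varepsilon_1)\ge M,\qquad M\le\mathcal S(\varepsilon_2)\le\mathcal E(\varepsilon_2)\le CM .$$
Theorem 5, applied to both targets, proves the first claim.

For the second claim, apply Theorem 4 to both targets. With probability at least $0.9$, we have $N(\varepsilon_1)\ge cM$ and $K(\varepsilon_2)\ge cM$, where $c$ is the constant of that theorem. We may assume that all the counts are finite.

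If $K(\varepsilon_1)>cM/2$, the claim follows from $N(\varepsilon_2)\ge K(\varepsilon_2)$. Otherwise, one of the first $K(\varepsilon_1)$ batches has size at least $cM/K(\varepsilon_1)$. At least $cM/2$ further steps precede the second target, and by monotonicity each has a batch at least this large. Therefore
$$K(\varepsilon_1)N(\varepsilon_2)\ge c^2M^2/2.\qquad∎$$
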